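\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\D}{\mathbf D}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mC}{\mathsf C}
\newcommand{\mI}{\mathsf I}
\newcommand{\mH}{\mathsf H}
\newcommand{\mM}{\mathsf M}
\newcommand{\B}{\mathcal B}
\newcommand{\e}{\epsilon}

\begin{document}
\title{\textbf{\Large Minimax Robust Change Detection in Many Data Streams:\\ Beyond the Least Favorable Pair}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We monitor $K$ data streams for a change in about $m$ unknown streams, when each observation is an outlier with probability $\e$. For general densities, we determine the first-order minimax detection delay as $K/m\to\infty$. For very sparse changes it is the delay for Huber's least favorable pair. For denser changes it depends on how the outliers are generated. If all streams share one outlier law, a scheme with distribution-free false alarm control attains the least favorable value. If outliers may depend on the past, the delay has a larger explicit constant. No robust monotone scheme, and so no robust sum-shrinkage CUSUM scheme, can beat that constant, even under a common outlier law. If outliers are independent with arbitrary laws, there is a third constant, given by a variational formula. In the dense phase the minimax delay is then $\log(K/m)/\log\{2(1-\e)V/\e-1\}+O(1)$, where $V$ is the total variation distance between the nominal densities. It is attained by a scheme based on products of centered signs.}

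\section{Introduction}

Robust testing between two densities was solved by Huber \cite{huber}: under the gross error model, one censors the likelihood ratio and acts as if a least favorable pair of densities were true. The same principle gives the minimax change detector for one data stream \cite{uvm}. Monitoring systems, however, often have a large number $K$ of streams, of which an unknown subset of size $m$ is affected. Zhang, Mei and Shi \cite{zms} formulated the robust version of this problem. They proposed sum-shrinkage schemes built on $L_\alpha$-CUSUM statistics, and assessed them by a worst-case efficiency score and a false alarm breakdown point. They left open which procedure is optimal when $K$ is large. The difficulty is that about $K\e^n$ streams show $n$ outliers in a row. On the time scale $\log K$, outliers can therefore imitate a persistent change in many streams.

Without outliers, sparse changes have been handled by mixture likelihood ratios \cite{xs} and by sum-shrinkage \cite{lzm}. Chan \cite{chan} found the optimal delay for Gaussian streams as $K\to\infty$; see also \cite{huang,gkx}. His constant extends the detection boundary of \cite{ingster,dj}, whose offline versions for general densities are in \cite{cw,kotekal}. Offline, a permutation test reaches that boundary in exponential families without knowing the null law \cite{stoepker}. With outliers, Huber's test is known to remain valid when the contamination depends on the past \cite{sr}. Mean changes under time-varying contamination of whole observations are studied in \cite{ly,tang}, at the level of rates. A rate separation between oblivious and adaptive contamination in Gaussian mean testing is proved in \cite{canonne}. To our knowledge, the minimax delay for many streams with contaminated entries has not been determined.

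This paper determines it to first order, with matching schemes and lower bounds, and makes four contributions. First, in the model of \cite{zms}, where all streams share one outlier law, the minimax delay is given by the R\'enyi divergences of orders between one and two of the least favorable pair. Second, if outliers may depend on the past, all orders above one enter, and the delay is strictly larger beyond an explicit sparsity threshold. Third, for independent outliers with arbitrary laws, we prove that a sharp constant exists and give a variational formula for it. We evaluate it for sparse and for dense changes. In the dense phase the least favorable pair gives neither the right delay nor the right scheme, and total variation takes the place of Kullback--Leibler information. Between the two phases is an interval on which we have no closed form; it shrinks to a point as $\e\to0$. Fourth, we show that beyond the same threshold no monotone scheme can combine full efficiency with a positive breakdown point, while a non-monotone scheme is fully efficient with breakdown point one.

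Section \ref{sec:form} states the problem and Section \ref{sec:method} defines the schemes. Section \ref{sec:delay} gives the minimax delays, Section \ref{sec:bd} treats breakdown points, and Section \ref{sec:num} specializes to Gaussian streams. Section \ref{sec:con} concludes. Proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

Let $f_0\ne f_1$ be everywhere positive densities with respect to a $\sigma$-finite measure. Put $L=f_1/f_0$, $V=\int(f_1-f_0)_+$ and
\[
\B_i(\e)=\{(1-\e)f_i+\e g:\ g\text{ a density}\},\qquad i=0,1 .
\]
These two sets are disjoint exactly when $\e<\bar\e:=V/(1+V)$.

We observe $X_{k,n}$ for $1\le k\le K$ and $n\ge1$, and $\mathcal F_n$ is generated by the data up to time $n$. At an unknown time $\nu$ a change affects an unknown set $S$ of streams, with $m\le|S|\le2m$. At contamination level $\e$, the $K$ observations at time $n$ are independent given $\mathcal F_{n-1}$. Their conditional densities $h_{k,n}$ lie in $\B_1(\e)$ if $k\in S$ and $n\ge\nu$, and in $\B_0(\e)$ otherwise. We consider three nested models.
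\begin{itemize}
\item[$\mC$] (common outliers). All $h_{k,n}$ are equal to one fixed $h_0\in\B_0(\e)$ or one fixed $h_1\in\B_1(\e)$, as appropriate. This is the model of \cite{zms}.
\item[$\mI$] (independent outliers). The $h_{k,n}$ are arbitrary but non-random.
\item[$\mH$] (history-dependent outliers). The $h_{k,n}$ are $\mathcal F_{n-1}$-measurable.
\end{itemize}

For a stopping time $T$ and a model $\mM$, let $\ARL_\mM(T,\e)$ be the infimum of $\E T$ over the no-change laws of $\mM$ at level $\e$. Lorden's delay \cite{lorden} at level $\delta$ is
\[
\D_\mM(T,\delta)=\sup\ \operatorname{ess\,sup}\ \E\big[(T-\nu+1)_+\mid\mathcal F_{\nu-1}\big],
\]
where the supremum is over $\nu$, $S$ and the laws of $\mM$ at level $\delta$. For $0\le\delta\le\e<\bar\e$, define
\[
\D^*_\mM(\delta,\e)=\inf\{\D_\mM(T,\delta):\ \ARL_\mM(T,\e)\ge\gamma\}.
\]
The case $\delta=\e$ is the minimax problem, and $\log\gamma/\D^*_\mC(\e,\e)$ is the best worst-case efficiency ratio of \cite{zms} at run length $\gamma$. The case $\delta=0$ measures what protection against outliers costs on clean data.

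Write $\ell=\log\gamma$ and $\Lambda=\log(K/m)$. With $f_0,f_1,\delta,\e$ fixed, limits are taken along any sequence of triples $(K,m,\gamma)$ such that
\begin{equation}\label{regime}
\Lambda\to\infty,\qquad \log\Lambda=o(\ell),\qquad \frac{\log_+(m/\ell)}{\Lambda}\to\kappa\in[0,\infty).
\end{equation}
Larger $\kappa$ means a denser change. If $m=O(\ell)$, then $\kappa=0$. If $\kappa>0$, then $m\to\infty$ and $\ell/m\to0$. When $\delta=0$ we also assume
\begin{equation}\label{mom}
\int L^kf_0<\infty\quad\text{for all }k\ge1 ,
\end{equation}
which holds for normal, Laplace and logistic shifts. No moment condition is needed when $\delta>0$.

\section{The proposed schemes}\label{sec:method}

We first define two kinds of local statistics, and then combine them across streams.

\subsection{Robust local statistics}

For $0<\e<\bar\e$, Huber's least favorable pair \cite{huber} is
\[
q_{0,\e}=(1-\e)\max(f_0,\ f_1/\bar c_\e),\qquad q_{1,\e}=(1-\e)\max(f_1,\ \underline c_\e f_0).
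\]
The constants $\underline c_\e<1<\bar c_\e$ make these probability densities, and they are continuous in $\e$. Set $q_{i,0}=f_i$ and
\[
\varphi_{\delta,\e}=\log\frac{q_{1,\delta}}{q_{0,\e}},\qquad I(\delta,\e)=\int\varphi_{\delta,\e}\,q_{1,\delta},\qquad \psi_\delta(\theta)=\log\int e^{\theta\varphi_{\delta,\delta}}q_{1,\delta}.
\]
Thus $\psi_\delta(\theta)/\theta$ is the R\'enyi divergence of order $1+\theta$. It increases in $\theta$ from $I(\delta,\delta)>0$.

For $0<\delta\le\e$, the score $\varphi=\varphi_{\delta,\e}$ is bounded. The outlier part of $q_{0,\e}$ lives where $\varphi$ is maximal, and that of $q_{1,\delta}$ lives where $\varphi$ is minimal. Hence, for nondecreasing $u$, $h_0\in\B_0(\e)$ and $h_1\in\B_1(\delta)$,
\begin{equation}\label{order}
\int u(\varphi)h_0\le\int u(\varphi)q_{0,\e},\qquad\int u(\varphi)h_1\ge\int u(\varphi)q_{1,\delta}.
\end{equation}
In particular, $\int e^\varphi h_0\le1$ and $\int\varphi h_1\ge I(\delta,\e)$.

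For model $\mI$ we use statistics that may take both signs, so that the effects of outliers can cancel. Let $\mathcal N_n$ and $\mathcal A_n$ be the sets of finite mixtures of $n$-fold product densities with factors in $\B_0(\e)$ and $\B_1(\e)$, respectively. Write $N(F)=\int FN$.

\begin{definition}\label{def:adm}
A function $F$ of $n$ observations is \emph{$\kappa$-admissible with exponent $\lambda>0$} if, for all $N\in\mathcal N_n$ and $A\in\mathcal A_n$,
\[
A(F)\ge1,\qquad|N(F)|\le e^{-\lambda},\qquad N(F^2)\le e^{(\kappa-1)\lambda},\qquad|F|\le e^{\kappa\lambda}.
\]
\end{definition}

The basic example has $n=1$. Let $\chi=1$ where $f_1>f_0$ and $\chi=-1$ elsewhere, and put
\begin{equation}\label{sign}
b=\frac{2(1-\e)V}{\e}-1>1,\qquad z_0=(1-\e)\int\chi f_0,\qquad F_{\rm sign}=\frac{\chi-z_0}{\e b}.
\end{equation}

\subsection{Global monitoring statistics}

\emph{The signed-product scheme.} Let $F_0$ be a $\kappa'$-admissible function of $n_0$ observations with exponent $\lambda$. Put $s=\lceil\log(16K/m)/\lambda\rceil$ and $M=e^{\kappa's\lambda}$. Split the last $sn_0$ observations of stream $k$ into $s$ consecutive blocks, and let $F_{k,n}$ be the product of $F_0$ over these blocks. Define
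\begin{equation}\label{TI}
T_\mI=\inf\Big\{n\ge sn_0:\ \sum_{k=1}^K\big(F_{k,n}+F_{k,n}^2/M\big)\ge m/2\Big\}.
\end{equation}

\emph{The two ranking schemes.} These use past data to select streams and only fresh data as evidence. Fix $\delta>0$. At time $n$, rank the streams by the sum of $\varphi_{\delta,\delta}(X_{k,j})$ over $\max(1,n-w)\le j\le n-1$. Let $\hat S_n(w,r)$ be the top $r$ streams, with ties broken by index. The increments for the two schemes are
\begin{align*}
Y_n^{\mH}&=\sum_{k\in\hat S_n(w,r)}\varphi_{\delta,\e}(X_{k,n}),\\
Y_n^{\mC}&=\xi\sum_{k\in\hat S_n(w,r)}\varphi_{\delta,\delta}(X_{k,n})-r\log\Big(\frac1K\sum_{k=1}^Ke^{\xi\varphi_{\delta,\delta}(X_{k,n})}\Big).
\end{align*}
Here $1\le w\le\lceil2\log K/I(\delta,\delta)\rceil$, $1\le r\le K$, and $\xi=2^{1-i}$ with $1\le i\le\lceil\log_2K\rceil+1$. For $Y^\mH$ only $i=1$ is used. For each $(w,r,i)$, run the CUSUM recursion $G_n=\max(G_{n-1},0)+Y_n$ from $G_0=0$. The schemes $T_\mH$ and $T_\mC$ stop at
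\begin{equation}\label{rank}
\inf\big\{n\ge1:\ G_n(w,r,i)\ge\log(8w^2r^2i^2\gamma)\text{ for some }(w,r,i)\big\}.
\end{equation}
Neither uses $m$, and each needs $O(K\log^2K)$ operations per step. The use of non-anticipating choices follows \cite{lp}, and the false alarm argument is that of e-detectors \cite{srr}.

\section{Minimax detection delay}\label{sec:delay}

We begin with the smallest and the largest model. Define
\begin{equation}\label{tCH}
t_\mC(\delta,\kappa)=\sup_{0<\theta\le1}\frac{(\theta-\kappa)_+}{\psi_\delta(\theta)},\qquad t_\mH(\delta,\kappa)=\sup_{\theta>0}\frac{(\theta-\kappa)_+}{\psi_\delta(\theta)}.
\end{equation}

\begin{theorem}\label{thm:CH}
Let $0\le\delta\le\e<\bar\e$, and assume \eqref{regime}.

\noindent(a) We have
\[
\D^*_\mC(\delta,\e)=t_\mC(\delta,\kappa)\,\Lambda+\frac{\ell}{mI(\delta,\delta)}+o\Big(\Lambda+\frac\ell m\Big).
\]
The lower bound holds even if the densities are known to be $q_{0,\delta}$ and $q_{1,\delta}$. It is attained by $T_\mC$, which has $\E T_\mC\ge\gamma$ for i.i.d.\ data from any law.

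\noindent(b) If $\e>0$, then
\[
\D^*_\mH(\delta,\e)=t_\mH(\delta,\kappa)\,\Lambda+\frac{\ell}{mI(\delta,\e)}+o\Big(\Lambda+\frac\ell m\Big),
\]
and this is attained by $T_\mH$. The right side is also a lower bound on $\D_\mC(T,\delta)$ for every $T$ with $\ARL_\mH(T,\e)\ge\gamma$.

When $\delta=0$, the schemes are run with a design level that tends to zero slowly enough.
\end{theorem}

Both constants equal $1/I(\delta,\delta)$ at $\kappa=0$. To compare them for $\kappa>0$, write $\psi=\psi_\delta$. The derivative of $(\theta-\kappa)/\psi$ has the sign of $\kappa-(\theta-\psi/\psi')$, and $\theta-\psi/\psi'$ is strictly increasing. So, with $\kappa_0=1-\psi(1)/\psi'(1)\in(0,1)$,
\begin{equation}\label{k0}
t_\mC=t_\mH\ \text{ for }\kappa\le\kappa_0,\qquad t_\mC=\frac{(1-\kappa)_+}{\psi(1)}<t_\mH\ \text{ for }\kappa>\kappa_0 .
\end{equation}

We now turn to independent outliers. For the rest of this section $0<\delta=\e<\bar\e$, and we drop this argument from $t_\mC$, $t_\mH$ and $\psi$. Put $t_\mI(0)=1/I(\e,\e)$ and, for $\kappa>0$,
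\begin{equation}\label{tI}
t_\mI(\kappa)=\inf\{n/\lambda:\ \text{some function of $n$ observations is $\kappa$-admissible with exponent }\lambda\}.
\end{equation}

\begin{theorem}\label{thm:I}
(a) If $m\ge8M\log(2\gamma)$, the scheme \eqref{TI} satisfies
\[
\ARL_\mI(T_\mI,\e)\ge\gamma,\qquad\D_\mI(T_\mI,\e)\le\frac{sn_0}{1-4M/m}.
\]
(b) The function $t_\mI$ is finite, nonincreasing and convex on $(0,\infty)$. Under \eqref{regime},
\[
\D^*_\mI(\e,\e)=t_\mI(\kappa)\,\Lambda+\frac{\ell}{mI(\e,\e)}+o\Big(\Lambda+\frac\ell m\Big).
\]
For $\kappa>0$, signed-product schemes attain this value.
\end{theorem}

Formula \eqref{tI} involves blocks of every length. The next theorem evaluates it. Let $\rho=e^{\psi(1)}$ and
\[
\Gamma=\frac{\rho-1}{2\rho}\log\frac{\rho-1}{\e\bar c_\e},\qquad\kappa_2=\frac{\log(1+\e^{-2})}{\log b}-1 .
\]

\begin{theorem}\label{thm:explicit}
For all $\kappa>0$ we have $\max\{t_\mC(\kappa),1/\log b\}\le t_\mI(\kappa)\le t_\mH(\kappa)$. Moreover:

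\noindent(a) If $\kappa\le\kappa_0$, then $t_\mI=t_\mC=t_\mH$.

\noindent(b) If $\Gamma\ge\log\bar c_\e$, then $t_\mI=t_\mC$ for all $\kappa\le\kappa_1:=1-\psi(1)/\Gamma$.

\noindent(c) If $\kappa>\kappa_2$, then
\[
\D^*_\mI(\e,\e)=\frac{\log(K/m)}{\log\{2(1-\e)V/\e-1\}}+O(1),
\]
and the scheme \eqref{TI} with $F_0=F_{\rm sign}$ attains this value.

\noindent(d) Under \eqref{mom}, the hypothesis of (b) holds for all small $\e$, and both $\kappa_1$ and $\kappa_2$ equal $1+O(1/\log(1/\e))$. Thus, for each fixed $\kappa\ne1$ and all small enough $\e$, we have $t_\mI(\kappa)=t_\mC(\kappa)$ if $\kappa<1$ and $t_\mI(\kappa)=1/\log b$ if $\kappa>1$.
\end{theorem}

The three models are strictly separated for every $f_0$, $f_1$ and $\e$. Indeed, $\e\bar c_\e/(1-\e)=\int(f_1-\bar c_\e f_0)_+\le V$ gives $\bar c_\e\le(b+1)/2<b$. Also $\psi(\theta)\le\theta\log\bar c_\e$. Hence, for $\kappa>\max(1,\kappa_2)$,
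\begin{equation}\label{sep}
t_\mC=0\ <\ t_\mI=\frac1{\log b}\ <\ \frac1{\log\bar c_\e}\ \le\ t_\mH .
\end{equation}
The first inequality shows that no pair of densities is least favorable in model $\mI$. For any fixed pair the optimal delay is $o(\Lambda)$, yet the minimax delay is of order $\Lambda$.

\section{Breakdown point analysis}\label{sec:bd}

Call $T$ \emph{monotone} if there is a real score function $U$ such that each event $\{T\le n\}$ is an increasing event in the array $(U(X_{k,j}))$. The soft-thresholding, top-$r$, MAX and SUM schemes of \cite{zms} are monotone for every $\alpha$, with $U=(f_1^\alpha-f_0^\alpha)/\alpha$. So are their analogues with Huber's score, and the one-sided schemes of \cite{xs,chan}.

\begin{theorem}\label{thm:mono}
Let $0\le\delta\le\e$ and $0<\e<\bar\e$. If $T$ is monotone and $\D_\mC(T,\delta)<\infty$, then $\ARL_\mH(T,\e)=\ARL_\mC(T,\e)$. Consequently, under \eqref{regime}, monotone schemes with $\ARL_\mC(T,\e)\ge\gamma$ satisfy
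\[
\D_\mC(T,\delta)\ge t_\mH(\delta,\kappa)\,\Lambda+\frac{\ell}{mI(\delta,\e)}-o\Big(\Lambda+\frac\ell m\Big).
\]
\end{theorem}

A monotone scheme thus pays for history-dependent outliers whether or not they can occur. By \eqref{k0}, no choice of score or nondecreasing shrinkage function makes a sum-shrinkage scheme minimax in model $\mC$ when $\kappa>\kappa_0$. By \eqref{sep}, the same is true in model $\mI$ for dense changes.

Following \cite{zms}, consider a sequence of schemes with run length at least $\gamma$ under $f_0$. Its false alarm breakdown point in model $\mM$ is $\inf\{\e:\log\ARL_\mM(T,\e)=o(\log\gamma)\}$, with $\inf\emptyset=1$.

\begin{corollary}\label{cor}
Assume \eqref{regime} with $\kappa>0$, and \eqref{mom}. With no robustness requirement, the optimal delay on clean data is $(t_\mC(0,\kappa)+o(1))\Lambda$.

\noindent(a) This delay is attained with breakdown point one in model $\mC$.

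\noindent(b) Suppose the schemes have a positive breakdown point in model $\mH$, or are monotone and have a positive breakdown point in model $\mC$. Then
\[
\limsup\D_\mC(T,0)/\Lambda\ge t_\mH(0,\kappa).
\]
For every $\e<\bar\e$, this bound is attained with breakdown point at least $\e$ in model $\mH$.
\end{corollary}

In model $\mH$, a tiny breakdown point therefore costs as much as one close to $\bar\e$. The cost is zero exactly when $\kappa\le\kappa_0$.

\section{Numerical illustration}\label{sec:num}

Let $f_0$ and $f_1$ be the $N(0,1)$ and $N(\mu,1)$ densities. Take $m=K^{1-\beta+o(1)}$ and $\log\gamma=K^{\zeta+o(1)}$ with $0<\beta<1-\zeta$. Then $\kappa=(1-\zeta-\beta)/\beta$. On clean data $\psi_0(\theta)=\mu^2\theta(1+\theta)/2$ and $\kappa_0=1/3$, and
\[
t_\mH(0,\kappa)\Lambda\sim\frac2{\mu^2}\Big(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta}\Big)^2\log K .
\]
The same expression gives $t_\mC(0,\kappa)\Lambda$ when $\beta\ge3(1-\zeta)/4$. For smaller $\beta$, the squared term is replaced by $(\beta-(1-\zeta)/2)_+$. So $t_\mC$ reproduces the constant of Chan \cite{chan}. He also showed that immediate detection is possible for $\beta<(1-\zeta)/2$. By Corollary \ref{cor}, a monotone scheme with a positive breakdown point loses this domain entirely.

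Next take $\mu=1$ and $\e=0.1$, the values used in the simulations of \cite{zms}. Then $V\approx0.383$, $b\approx5.89$, $\bar c_\e\approx1.87$ and $\kappa_2\approx1.60$. For $\zeta=0$ and $\beta<0.38$, the minimax delay is $o(\Lambda)$ in model $\mC$ and about $0.56\Lambda$ in model $\mI$. Every monotone scheme needs at least $1.6\Lambda$ in either model. These figures are evaluations of the asymptotic formulas, not simulations.

\section{Conclusion}\label{sec:con}

For one stream, a single least favorable pair handles common, independent and history-dependent outliers. For many streams this remains true for very sparse changes, but for dense changes the three models have different minimax delays. In the two smaller models, optimal schemes must then be non-monotone. Three questions remain for model $\mI$: a closed form for $t_\mI$ on the intermediate interval, the case $\delta<\e$, and the finite-sample behavior of the signed-product scheme.

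\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants $c,C>0$ do not depend on $K$, $m$, $\gamma$ or the outlier laws. We write $p=3m/(2K)$ and assume $p\le1/2$.

\subsection*{A. Reduction to a test on one block}

The following is a version of Lai's window argument \cite{lai}.

\begin{lemma}\label{lem:win}
Suppose $\ARL_\mM(T,\e)\ge\gamma>n$. Let $P_0$ be a law for $n$ time steps of all streams, whose independent repetitions form a mixture of no-change laws of $\mM$ at level $\e$. Then there is a function $\tau$ of one block, with values in $[0,1]$ and $P_0(\tau)\le n/\gamma$, such that
\[
\D_{\mM'}(T,\delta)\ge n\{1-P_1(\tau)\}
\]
whenever $\mM'\in\{\mC,\mI\}$ and $P_1$ is a mixture of laws of $\mM'$ at level $\delta$ with $\nu=1$.
\end{lemma}

\begin{proof}
Under the repeated law, $\E T\ge\gamma$. So some $i\ge0$ has $\Prob(T>in)>0$ and $\Prob(T\le(i+1)n\mid T>in)\le n/\gamma$; otherwise $\E T\le n\sum_i\Prob(T>in)<\gamma$. Let $\tau(x)$ be this conditional probability when block $i+1$ is set equal to $x$.

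Shift a component $P$ of $P_1$ so that its change occurs at $\nu=in+1$. Its pre-change density is positive, so it dominates the law of the first $i$ blocks. The essential supremum in Lorden's delay is therefore at least $n\{1-P(\tau)\}$. Average over the components.
\end{proof}

For $\kappa>0$ we use the lemma as follows. Let each stream be affected independently with probability $p$, and let $Q$ be the resulting law of $n=O(\Lambda)$ observations of one stream. Let $P_1$ be $Q^{\otimes K}$ conditioned on $m\le|S|\le2m$, an event whose probability tends to one. Take $P_0=N^{\otimes K}$ for a one-stream law $N$ that meets the hypothesis of the lemma. Data processing gives $Q^{\otimes K}(\tau)\log(\gamma/n)\le K\,\KL(Q\|N)+\log2$. Hence
\begin{equation}\label{KLtool}
K\,\KL(Q\|N)=o(\ell)\quad\Longrightarrow\quad\text{the delay is at least }(1-o(1))n .
\end{equation}

\subsection*{B. Proof of Theorem \ref{thm:CH}: lower bounds}

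Write $q_i=q_{i,\delta}$, $\varphi=\varphi_{\delta,\delta}$, $\psi=\psi_\delta$ and $I=I(\delta,\delta)$. All alternatives in this part belong to model $\mC$.

\medskip\noindent\emph{Part (a), and part (b) for $\kappa=0$.}
Let $\e'=\delta$ in (a) and $\e'=\e$ in (b), and fix $\eta\in(0,1)$. If $t_\mC>0$, fix $0<t<t_\mC$ and $\theta\in(0,1]$ with $t\psi(\theta)<\theta-\kappa$. If $t_\mC=0$, put $t=0$. Let
\[
n_1=\lfloor t\Lambda\rfloor,\qquad n_2=\Big\lfloor\frac{(1-\eta)\ell}{mI(\delta,\e')}\Big\rfloor,\qquad n=n_1+n_2 .
\]
If $n=0$ there is nothing to prove. Form $m$ disjoint groups of $k_0=\lfloor K/m\rfloor$ streams. Under $P_1$, the set $S$ contains one uniformly chosen stream from each group. Streams in $S$ follow $q_1$ and the others follow $q_0$.

Under $P_0$, all streams follow $q_0$ for $n_1$ steps. Then $S$ is drawn from its $P_1$-posterior given those data. For the remaining $n_2$ steps, streams in $S$ follow $q_{0,\e'}$ and the others follow $q_0$. In (a) the data are simply i.i.d.\ $q_0$. In (b), conditioning on the auxiliary randomness shows that $P_0$ is a mixture of laws of $\mH$.

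On the joint space of the data and $S$, the posterior factors cancel, so
\[
\log\frac{dP_1}{dP_0}=\log R+\sum_{k\in S}\sum_{j=n_1+1}^n\varphi_{\delta,\e'}(X_{k,j}),\qquad R=\prod_{\rm groups}\frac1{k_0}\sum_{k\in{\rm group}}\prod_{j\le n_1}e^{\varphi(X_{k,j})}.
\]
If $t=0$, then $R=1$. Otherwise, separate the affected stream in each group by $(x+y)^\theta\le x^\theta+y^\theta$, and apply Jensen's inequality to the rest. This gives
\[
\log P_1(R^\theta)\le mk_0^{-\theta}e^{n_1\psi(\theta)}\le\ell\,e^{(\kappa-\theta+t\psi(\theta)+o(1))\Lambda}=o(\ell).
\]
By Markov's inequality, $P_1(\log R>\eta\ell/4)\to0$. By the weak law of large numbers, the double sum is at most $(1-3\eta/4)\ell$ with probability tending to one. Since $\log n=o(\ell)$,
\[
P_1(\tau)\le o(1)+e^{(1-\eta/2)\ell}\,n/\gamma\to0 .
\]
Apply Lemma \ref{lem:win}, and let $\eta\downarrow0$ and $t\uparrow t_\mC$. For (b), recall that $t_\mH=t_\mC$ at $\kappa=0$.

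\medskip\noindent\emph{Part (b) for $\kappa>0$.}
First suppose $\delta<\e$. Fix $0<t<t_\mH$ and $\theta>0$ with $t\psi(\theta)<\theta-\kappa$. Put $n=\lfloor t\Lambda\rfloor$ and $Q=(1-p)q_0^{\otimes n}+pq_1^{\otimes n}$. Let $\pi_j$ be the posterior probability that the stream is affected, given its first $j$ observations. Under $Q$, the next observation has density $(1-\pi_j)q_0+\pi_jq_1$. This lies in $\B_0(\e)$ as long as $\pi_j\le\pi_*:=(\e-\delta)/(1-\delta)$.

Let $\sigma=\inf\{j:\pi_j>\pi_*\}$. Let $N$ follow $Q$ up to time $\sigma$, and $q_0$ afterwards. Then $N^{\otimes K}$ is a no-change law of $\mH$. By the chain rule and convexity, $\KL(Q\|N)\le nI\,Q(\sigma<n)$. Also
\[
\pi_*\,Q(\sigma<n)\le\E_Q[\pi_\sigma;\sigma<n]=p\,q_1^{\otimes n}(\sigma<n).
\]
At time $\sigma$, the likelihood ratio of $q_1$ to $q_0$ exceeds $\pi_*/(2p)$. Its $\theta$th power is a submartingale under $q_1$. Doob's inequality therefore bounds the last probability by $(2p/\pi_*)^\theta e^{n\psi(\theta)}$. Thus
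\[
K\,\KL(Q\|N)\le Cnm\,e^{n\psi(\theta)-\theta\Lambda}=o(\ell),
\]
and \eqref{KLtool} gives the claim.

If $\delta=\e$, apply this at a level $\delta'<\e$ and let $\delta'\uparrow\e$. We have $\psi_{\delta'}(\theta)\to\psi_\e(\theta)$ for each $\theta$, so $\liminf t_\mH(\delta',\kappa)\ge t_\mH(\e,\kappa)$. \qed

\subsection*{C. Proof of Theorem \ref{thm:CH}: upper bounds}

Keep the notation of part B, and assume $\delta>0$ until the last step.

\medskip\noindent\emph{Step 1: false alarms.}
With no change, $\E[e^{Y_n}\mid\mathcal F_{n-1}]\le1$. For $T_\mH$ this follows from \eqref{order}, since $\hat S_n$ is predictable. For $T_\mC$ and i.i.d.\ data, the expectation is the same for every fixed set of $r$ streams. The average of $e^{Y_n}$ over all such sets is at most one, by Maclaurin's inequality.

For each $(w,r,i)$, put $R_0=0$ and $R_n=(1+R_{n-1})e^{Y_n}$. Then $e^{G_n}\le R_n$ for $n\ge1$. Let $\bar R_n$ be the sum of the $R_n$ with weights $1/(8w^2r^2i^2)$, whose total is less than one. Then $\bar R_n-n$ is a supermartingale, and $\bar R_T\ge\gamma$ on $\{T<\infty\}$. Optional stopping gives $\gamma\Prob(T\le n)\le\E\min(T,n)$, so $\E T\ge\gamma$.

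\medskip\noindent\emph{Step 2: moments after the change.}
The schemes do not use $m$, and \eqref{regime} also holds with $|S|$ in place of $m$. So we may assume $|S|=m$. Let $a=|\hat S_n\cap S|$. Let $I'=I(\delta,\e)$ for $T_\mH$ and $I'=I$ for $T_\mC$. For $n\ge\nu$, conditionally on $\mathcal F_{n-1}$,
\begin{align}
\operatorname{Var}Y_n&\le C\xi^2r,\label{m1}\\
\E Y_n&\ge rI'-C(r-a)-Crm/K&&\text{if }\xi=1,\label{m2}\\
\E Y_n^\mC&\ge\xi I(a-rm/K)-C\xi^2r&&\text{if }a\ge rm/K.\label{m3}
\end{align}
For $T_\mH$, the first two bounds follow from \eqref{order} and the boundedness of the score.

For $T_\mC$, changing $X_{k,n}$ changes $Y_n$ by at most $C\xi(\mathbf1\{k\in\hat S_n\}+r/K)$. The Efron--Stein inequality gives \eqref{m1}. Let $\mu_i=\int\varphi h_i$, so that $\mu_0\le0$ and $\mu_1\ge I$, and let $\bar h=(1-m/K)h_0+(m/K)h_1$. By Jensen's inequality,
\[
\E Y_n\ge\xi\{a\mu_1+(r-a)\mu_0\}-r\log\int e^{\xi\varphi}\bar h .
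\]
Now \eqref{m2} follows from $\int e^\varphi\bar h\le1+Cm/K$. Bound \eqref{m3} follows from Hoeffding's lemma, $\log\int e^{\xi\varphi}\bar h\le\xi\int\varphi\bar h+C\xi^2$.

\medskip\noindent\emph{Step 3: selection.}
Condition on the past at any time $n_*\ge\nu-1$, and consider a window of length $w$ after $n_*$. Let $U_1$ and $U_0$ count the affected and the unaffected streams whose window sum is at least $y$. Either all these streams are selected, or only such streams are selected. Hence
\begin{equation}\label{sel1}
a\ge\min(U_1,\ r-U_0).
\end{equation}
By \eqref{order} and a quantile coupling at each successive time, the scores can be compared with independent variables. On $S$ they are bounded below by variables with the law of $\varphi$ under $q_1$. Off $S$ they are bounded above by variables with its law under $q_0$. Put $u=m\,q_1^{\otimes w}(\sum_j\varphi(X_j)\ge y)$. The coupling and a change of measure give
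\begin{equation}\label{sel2}
U_1\ge{\rm Binomial}(m,u/m)\text{ stochastically},\qquad\E U_0\le ue^{\Lambda-y}.
\end{equation}
All estimates below are uniform in the past and in the outlier laws. If an alarm occurs within $n$ further steps with probability $1-o(1)$, then repeating the argument over successive blocks bounds the delay by $(1+o(1))n$.

\medskip\noindent\emph{Step 4: the case $\kappa=0$.}
Fix $\eta\in(0,1)$. Take $r=m$, $\xi=1$, $w=\lceil(1+\eta)\Lambda/I\rceil$ and $y=(1+\eta/2)\Lambda$. Then $u/m\to1$, so \eqref{sel1} and \eqref{sel2} give $\E(m-a)=o(m)$.

After the first window is filled, sum the next $v=\lceil\{(1+\eta)\ell/m+\eta\Lambda\}/I'\rceil$ increments. By \eqref{m2} and Markov's inequality, their conditional means total at least $(1-o_P(1))vmI'$. By \eqref{m1}, the martingale remainder is $O_P(\sqrt{vm})$. We have $vmI'\ge(1+\eta)\ell+\eta m\Lambda$, while the threshold in \eqref{rank} is $\ell+o(m\Lambda)$. So the delay is at most $(1+o(1))(w+v)$. Let $\eta\downarrow0$.

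\medskip\noindent\emph{Step 5: the case $\kappa>0$.}
Put $x(\theta)=\psi'(\theta)$ and $J(\theta)=\theta\psi'(\theta)-\psi(\theta)$. The function $J$ is continuous and strictly increasing from zero. Fix $t<2/I$ with $t>t_\mH$ for $T_\mH$, or $t>t_\mC$ for $T_\mC$. We claim that some $\theta>0$ satisfies
\begin{equation}\label{exps}
tJ<\kappa\quad\text{and}\quad\begin{cases}tx>1&\text{for }T_\mH,\\ t(x-J)>1-\kappa&\text{for }T_\mC.\end{cases}
\end{equation}
Suppose $tJ(\theta_*)=\kappa$ at some $\theta_*$ in the relevant range in \eqref{tCH}. Then $t\theta_*x(\theta_*)=\kappa+t\psi(\theta_*)>\theta_*$, and a slightly smaller $\theta$ works. Otherwise $tJ<\kappa$ on the whole range. For $T_\mC$, take $\theta=1$, where $x-J=\psi(1)$. For $T_\mH$, take $\theta$ large, using $t>t_\mH\ge1/\sup\psi'$. This proves the claim.

Set $w=\lceil t\Lambda\rceil$ and $y=wx$. Cram\'er's theorem gives $u=me^{-(tJ+o(1))\Lambda}\ge\ell e^{c\Lambda}$. Every threshold in \eqref{rank} is $O(\ell+\log K)=O(\ell+\Lambda)$. We show that the first increment after the window exceeds its threshold.

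For $T_\mH$, take $r=\lfloor u/2\rfloor$. Since $tx>1$, \eqref{sel1} and \eqref{sel2} give $a=(1-o_P(1))r$. By \eqref{m1} and \eqref{m2}, $Y_n\ge rI'/2$ with probability tending to one.

For $T_\mC$, take $r=\lceil u(1+\Lambda e^{\Lambda-y})\rceil$. Then $rm/K=o(u)$, and in particular $r\le K$. By \eqref{sel1} and \eqref{sel2}, $a\ge u/2$ with probability tending to one. Moreover,
\[
ue^{y-\Lambda}=\ell\,e^{(\kappa-1+t(x-J)+o(1))\Lambda},
\]
so \eqref{exps} gives $u^2/r\ge\ell e^{c\Lambda}$ for some $c>0$. Choose a grid value $\xi\in(c_1u/(2r),\,c_1u/r]$, with $c_1$ a small constant. By \eqref{m1} and \eqref{m3}, $Y_n$ has mean at least $cu^2/r$ and variance at most $Cu^2/r$. It therefore exceeds the threshold with probability tending to one.

In both cases the delay is at most $(t+o(1))\Lambda$. Let $t$ decrease to the claimed constant.

\medskip\noindent\emph{Step 6: the case $\delta=0$.}
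A scheme designed for level $\delta'>0$ has no larger delay at level $0$. As $\delta'\downarrow0$, we have $q_{i,\delta'}\to f_i$ in $L^1$. Kullback--Leibler and R\'enyi divergences are lower semicontinuous under this convergence, which settles $\kappa=0$.

For $\kappa>0$, fix $\eta>0$. Choose a finite subset $\Theta$ of the range in \eqref{tCH} such that every $\theta>\kappa$ in that range has some $\theta'\in\Theta$ with $\theta'\le\theta$ and $\kappa/\theta'\le\kappa/\theta+\eta$. Since $\psi_{\delta'}(\theta)/\theta$ is increasing, the constant at level $\delta'$ is at most
\[
\max_{\theta'\in\Theta}\frac{(\theta'-\kappa)_+}{\psi_{\delta'}(\theta')}+\frac\eta{I(\delta',\delta')}.
\]
Let $\delta'\downarrow0$ and then $\eta\downarrow0$. A diagonal argument completes the proof. \qed

\subsection*{D. Proof of Theorem \ref{thm:I}}

It suffices to check Definition \ref{def:adm} on product densities. Its four bounds therefore multiply when admissible functions of disjoint blocks are multiplied.

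\medskip\noindent(a) Write $F_k=F_{k,n}$ and $Z_k=F_k+F_k^2/M$, so that $|Z_k|\le2|F_k|\le2M$. For an unaffected stream,
\[
|\E F_k|\le\frac m{16K},\qquad\E F_k^2\le\frac{Mm}{16K}.
\]
With no change, $\sum\E Z_k\le m/8$ and $\sum\E Z_k^2\le Mm/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E\exp\{\sum Z_k/(2M)\}\le e^{m/(8M)}$. The alarm condition thus holds at any given time with probability at most $e^{-m/(8M)}\le1/(2\gamma)$. Hence $\E T_\mI\ge\sum_{j\ge0}(1-j/(2\gamma))_+\ge\gamma$.

For a window after the change, put $W=\sum\E F_k^2$. Then $\sum Z_k$ has mean at least $15m/16+W/M$ and variance at most $4W$. By Chebyshev's inequality,
\[
\Prob\Big(\sum Z_k<m/2\Big)\le\frac{4W}{(m/4+W/M)^2}\le\frac{4M}m .
\]
Disjoint windows are independent, which gives the delay bound.

\medskip\noindent(b) \emph{Properties of $t_\mI$.} Monotonicity is clear. Put $I=I(\e,\e)$. By \eqref{order}, the function $2\cdot\mathbf1\{\sum_{j\le n}\varphi_{\e,\e}(x_j)\ge nI/2\}$ is $\kappa$-admissible with exponent $nI/2-\log2$ for large $n$. So $t_\mI$ is finite.

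Under multiplication of admissible functions, the quantities $n$, $\lambda$ and $\kappa\lambda$ add. Multiplying several copies of two functions gives the convexity inequality for a dense set of weights, and monotonicity extends it to all weights. In particular, $t_\mI$ is continuous on $(0,\infty)$.

\emph{Upper bound.} For $\kappa=0$, both bounds follow from $\D^*_\mC\le\D^*_\mI\le\D^*_\mH$ and Theorem \ref{thm:CH}. For $\kappa>0$, use any $\kappa'$-admissible $F_0$ with $0<\kappa'<\kappa$. Then $M\ell/m\le e^{-c\Lambda}$, and (a) gives delay $n_0\Lambda/\lambda+O(1)$. Optimize over $F_0$ and let $\kappa'\uparrow\kappa$.

\emph{Lower bound.} We use convex duality in the spirit of \cite{jn,pw}. Fix $0<t<t_\mI(\kappa)$, and put $n=\lfloor t\Lambda\rfloor$ and $d=\ell/(Kn^2)$. For $N,N'\in\mathcal N_n$ and $A\in\mathcal A_n$, let $Q=(1-p)N'+pA$ and
\[
\Delta(Q,N)=\int\frac{(Q-N)^2}{Q+N}=\max_{|F|\le1}\big\{2(Q-N)(F)-(Q+N)(F^2)\big\}.
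\]
We claim that eventually $\inf\Delta\le d$, where the infimum is over $(N,N',A)$.

Suppose this fails along a subsequence. The expression in braces is affine and $L^1$-continuous in $(N,N',A)$. It is concave and weak-$*$ upper semicontinuous in $F$ on the compact unit ball of $L^\infty$. Sion's minimax theorem \cite{sion} lets us exchange the infimum and the maximum. So a single $F$ with $|F|\le1$ makes the expression at least $d$ for all $(N,N',A)$.

Put $\tilde F=F-\sup_NN(F)$ and $a=\inf_AA(\tilde F)$. Optimizing over $N$ and $A$ gives
\[
2(1-p)N'(\tilde F)+2pa\ge d+(1-p)N'(F^2)\qquad\text{for all }N'\in\mathcal N_n .
\]
Since $N'(\tilde F)\le0$, it follows that
\[
a\ge\frac d{2p},\qquad|N'(\tilde F)|\le2pa,\qquad N'(F^2)\le4pa .
\]
The last bound gives $(\sup_NN(F))^2\le4pa$, and so $N'(\tilde F^2)\le16pa$. Also $|\tilde F|\le2$. Hence $\tilde F/a$ is $\kappa'$-admissible with exponent $\lambda$, where
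\[
e^{-\lambda}=2p,\qquad e^{\kappa'\lambda}=16p/d=24n^2m/\ell .
\]
Here $\kappa'\to\kappa$ and $n/\lambda\to t$. By continuity, $t_\mI(\kappa)\le t$, a contradiction.

So we may choose $Q$ and $N$ with $\Delta(Q,N)\le2d$. Every density $h$ satisfies $h\le\e^{-1}\{(1-\e)f_0+\e h\}$. Hence $Q\le\e^{-n}N''$ for some $N''\in\mathcal N_n$. Put $\tilde N=(1-d)N+dN''\in\mathcal N_n$. Then
\[
\log\|Q/\tilde N\|_\infty\le\log(\e^{-n}/d)=O(\Lambda),\qquad\int\big(\sqrt Q-\sqrt{\tilde N}\big)^2\le\Delta(Q,N)+2d\le4d,
\]
where the second bound uses convexity of the squared Hellinger distance. We now use the inequality \cite{bm}
\[
\KL(Q\|\tilde N)\le\big(2+\log\|Q/\tilde N\|_\infty\big)\int\big(\sqrt Q-\sqrt{\tilde N}\big)^2 .
\]
It gives $K\,\KL(Q\|\tilde N)=O(\ell\Lambda/n^2)=o(\ell)$. Apply \eqref{KLtool} in model $\mI$, and let $t\uparrow t_\mI(\kappa)$. \qed

\subsection*{E. Proof of Theorem \ref{thm:explicit}}

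The models are nested, so Theorems \ref{thm:CH} and \ref{thm:I} give $t_\mC\le t_\mI\le t_\mH$. With \eqref{k0}, this proves (a).

\medskip\noindent\emph{The bound $1/\log b$.}
Let $g_\pm=(f_1-f_0)_\pm/V$, where both parts are nonnegative, and let $h_\pm=(1-\e)f_0+\e g_\pm\in\B_0(\e)$. Then
\[
h_1:=(1-\e)f_1+\e g_-=\frac{b+1}2h_+-\frac{b-1}2h_- .
\]
Expand the $n$th tensor power and collect the terms by sign. The coefficients have sum $1$ and absolute sum $b^n$, so
\[
h_1^{\otimes n}=\frac{b^n+1}2N_+-\frac{b^n-1}2N_-,\qquad N_\pm\in\mathcal N_n .
\]
For $n=\lfloor\Lambda/\log b\rfloor$ we have $\omega:=p(b^n+1)/2\le1$. Therefore
\[
Q:=(1-p)N_-+ph_1^{\otimes n}=\omega N_++(1-\omega)N_-\in\mathcal N_n .
\]
Thus independent outliers reproduce this law of the changed data exactly for $n$ steps. In part A, take $P_0=Q^{\otimes K}$. Then $P_1(\tau)\le2n/\gamma$ eventually, and $n^2/\gamma\to0$. So for every $\kappa>0$,
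\[
\D^*_\mI(\e,\e)\ge\Lambda/\log b-1-o(1).
\]

\medskip\noindent\emph{Part (c).}
For $h\in\B_0(\e)$ we have $|\int(\chi-z_0)h|\le\e$ and
\[
\int(\chi-z_0)^2h\le1-z_0^2+2\e|z_0|\le1+\e^2 .
\]
For $h\in\B_1(\e)$ we have $\int(\chi-z_0)h\ge2(1-\e)V-\e=\e b$. Finally, $|\chi-z_0|\le2$ and $b^{\kappa_2+1}=1+\e^{-2}\ge2/\e$. So $F_{\rm sign}$ is $\kappa_2$-admissible with exponent $\log b$. For $\kappa>\kappa_2$, Theorem \ref{thm:I}(a) gives delay at most $(\Lambda+\log16)/\log b+1+o(1)$.

\medskip\noindent\emph{Part (b).}
Let $R=e^{\varphi_{\e,\e}}\le\bar c_\e$. By \eqref{order}, $\int Rh\ge\rho$ for $h\in\B_1(\e)$. For $h\in\B_0(\e)$,
\[
1-\e\bar c_\e=(1-\e)\int Rf_0\le\int Rh\le1,\qquad\int R^2h\le\rho .
\]
We extract from the likelihood ratio $\prod_jR(x_j)$ a component that keeps its power but has a much smaller mean under no change. Let $k$ be a mode of the binomial law with parameters $n$ and $(\rho-1)/(2\rho)$. Let $F$ be the coefficient of $z^k$ in
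\[
\prod_{j=1}^n\Big\{\frac{R(x_j)+1}2+z\,\frac{R(x_j)-1}2\Big\},
\]
and put
\[
Z=\binom nk\Big(\frac{\rho+1}2\Big)^{n-k}\Big(\frac{\rho-1}2\Big)^k\ge\frac{\rho^n}{n+1}.
\]
Taking expectations term by term gives, for $A\in\mathcal A_n$ and $N\in\mathcal N_n$,
\[
A(F)\ge Z,\qquad|N(F)|\le\binom nk\Big(\frac{\e\bar c_\e}2\Big)^k\le Ze^{-\lambda},\qquad\lambda:=k\log\frac{\rho-1}{\e\bar c_\e}=n\Gamma+O(1).
\]
For $|z|=1$, the squared modulus of the $j$th factor is
\[
\tfrac12(1+\operatorname{Re}z)R(x_j)^2+\tfrac12(1-\operatorname{Re}z).
\]
This is at most $\bar c_\e^{\,2}$, and its mean under any $h\in\B_0(\e)$ is at most $\rho$. By Parseval's identity, $|F|\le\bar c_\e^{\,n}$ and $N(F^2)\le\rho^n$.

Now $\log\rho=(1-\kappa_1)\Gamma$, and the hypothesis gives $0<\log(\bar c_\e/\rho)\le\kappa_1\Gamma$. So $F/Z$ is $(\kappa_1+o(1))$-admissible with exponent $\lambda$ as $n\to\infty$. By continuity,
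\[
t_\mI(\kappa_1)\le1/\Gamma=(1-\kappa_1)/\psi(1)\le t_\mC(\kappa_1).
\]
Thus the convex function $t_\mI$ agrees with $t_\mC$ at $\kappa_0$ and at $\kappa_1$. On $[\kappa_0,\kappa_1]$, the function $t_\mC$ is affine and $t_\mI\ge t_\mC$, so the two agree throughout. Together with (a), this proves (b).

\medskip\noindent\emph{Part (d).}
For every $k\ge1$,
\[
\frac\e{1-\e}=\int(L/\bar c_\e-1)_+f_0\le\bar c_\e^{\,-k}\int L^kf_0 .
\]
Hence $\log\bar c_\e=o(\log(1/\e))$. Also $\rho\le1+\int Lf_1$, and Fatou's lemma gives $\liminf_{\e\to0}\rho\ge\int Lf_1>1$. So $\Gamma$ is of order $\log(1/\e)$. Finally, $\log b=\log(1/\e)+O(1)$. The assertions follow. \qed

\subsection*{F. Proofs of Theorem \ref{thm:mono} and Corollary \ref{cor}}

We first show that $\E_hT<\infty$ for i.i.d.\ data with any positive density $h$. Let $n=\lceil2\D_\mC(T,\delta)\rceil$. After almost every history, a block of $n$ steps from one fixed post-change law produces an alarm with probability at least $1/2$. That block law is absolutely continuous with respect to $h^{\otimes Kn}$. So under $h$ the alarm probability is bounded below by a positive number that does not depend on the history. Hence $T$ has a geometric tail.

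Let $y^*=\operatorname{ess\,sup}U$. If $U=y^*$ on a set of positive measure, take $y_i=y^*$. Otherwise take $y_i<y^*$ increasing to $y^*$. Let $g_i$ be $f_0$ conditioned on $\{U\ge y_i\}$, and let $h^{(i)}=(1-\e)f_0+\e g_i$.

Generate any no-change law $\Prob$ of $\mH$ using independent clean draws and independent contamination indicators. Afterwards replace each outlier by an independent draw from $g_i$. The new array is i.i.d.\ $h^{(i)}$. For fixed $n$, the probability that some score up to time $n$ has decreased tends to zero as $i\to\infty$. By monotonicity,
\[
\limsup_i\Prob_{h^{(i)}}(T>n)\le\Prob(T>n).
\]
The score is stochastically increasing in $i$, so these probabilities are dominated by the summable sequence $\Prob_{h^{(1)}}(T>n)$. Summing over $n$ gives $\ARL_\mC(T,\e)\le\E T$. The reverse inequality between the two run lengths holds because the models are nested. The delay bound now follows from the last assertion of Theorem \ref{thm:CH}(b).

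In Corollary \ref{cor}, the optimal clean delay and part (a) are Theorem \ref{thm:CH}(a) with $\delta=0$. For (b), we may assume that the delays are finite. Using Theorem \ref{thm:mono} in the monotone case, there are $\e\in(0,\bar\e)$ and $c>0$ with $\ARL_\mH(T,\e)\ge\gamma^c$ along a subsequence. Replacing $\gamma$ by $\gamma^c$ preserves \eqref{regime} and the value of $\kappa$. Theorem \ref{thm:CH}(b) then gives the bound, and $T_\mH$ attains it. \qed

\end{document}
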